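\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\square$\par\medskip}

\title{Time versus memory in the online search for the minimum of a Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider searches for the arg-min of a Brownian bridge which keep at most $m$ intervals available for refinement and discard the others for good.
Let $\delta$ be a small error tolerance, let $L=\ln(1/\delta)$, and let the failure probability be $p\in[\delta^{1/4},1/4]$.
For each fixed $m$, we prove that the optimal expected number of look-ups has order $L\,(L/p)^{1/(2m-1)}$.
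We also prove that the least $m$ which allows $L\ln^4(L/p)$ expected look-ups is asymptotic to $\sqrt{\log_4(L/p)}$.
\end{abstract}

\section{Introduction and main result}

Suppose that a random function is being created while we search for its minimum.
To draw a new value with the correct law, we need the two neighboring values that were drawn earlier.
If we throw those away, we can never look between them again.
So the search spends two resources, look-ups and memory. We ask how much of one can be traded for the other.

Wu and Starr \cite{WuStarr} gave an online search of this kind for the Brownian bridge.
We prove a lower bound for all such searches, and we construct a search which attains it for each fixed amount of memory.

\subsection{Online searches of bounded width}

Let $B$ be a standard Brownian bridge on $[0,1]$, with minimum $\mu$ attained at the time $u$.
The points $0$, $1$ and the points looked up so far cut $[0,1]$ into intervals, which we call \emph{gaps}.
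A gap is either \emph{live} or \emph{discarded}.

\medskip
\noindent\underline{\bf Pseudo-code 1 : A general search of width $m$}\\
\underline{\sc Output:}\qquad An estimate $U$ of $u$.\\
\underline{\sc Initial step:}\qquad Declare the gap $[0,1]$ live.\\
\underline{\sc Loop:}\qquad Repeat the following until you decide to stop.\\
\indent Choose $t$ inside a live gap and look up $B(t)$. Both new gaps are live.\\
\indent Discard any gaps you wish, permanently, leaving at most $m$ live.

\noindent\hrulefill
\medskip

All choices may depend measurably on the whole history and on an independent random seed.
We only limit the number of live gaps, whose endpoint values an online simulation has to store.
For example, golden-section search, which was tried on this problem in \cite{StarrWu}, has width $2$.

Let $T$ be the number of look-ups. The search \emph{fails} if $\operatorname{dist}(u,U+\Z)>\delta$.
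Let $T_m(\delta,p)$ be the infimum of $\EE[T]$ over searches of width $m$ which fail with probability at most $p$. We write
$$
L\,=\,\ln(1/\delta)\, ,\qquad \Lambda\,=\,\ln(L/p)\, .
$$

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\delta_0>0$ such that for all $\delta\leq\delta_0$, all $p\in[\delta^{1/4},1/4]$ and all $m\geq1$,
$$
\frac{c\,2^{-m}}{m}\left(\frac{L}{p}\right)^{\frac1{2m-1}}
\,\leq\,\frac{T_m(\delta,p)}{L}\,\leq\,
C\Lambda^3+2^{-m+C\sqrt m}\left(\frac{L}{p}\right)^{\frac1{2m-1}} .
$$
\end{theorem}

\begin{corollary}\label{cor:main}
The following hold as $\delta\to0$, uniformly in $p\in[\delta^{1/4},1/4]$.

(a) For each fixed $m$, we have $T_m(\delta,p)=\Theta\big(L\,(L/p)^{1/(2m-1)}\big)$.

(b) For each fixed $\kappa>3$, the least $m$ such that $T_m(\delta,p)\leq L\Lambda^\kappa$ is
$$
\sqrt{\log_4(L/p)}+O(\Lambda^{1/4})\, .
$$
\end{corollary}

The bisection method of \cite{WuStarr} uses $O(L^3p^{-2}\Lambda)$ look-ups and width $O(L^2p^{-2}\Lambda)$.
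By (a), a single live gap already gives order $L^2/p$, two give order $L^{4/3}p^{-1/3}$, and neither can be improved.
By (b), for fixed $p$ the run-time comes down to $L(\ln L)^4$ at width about $\sqrt{\log_4\ln(1/\delta)}$, and not before.
The run-time in \cite{WuStarr} is deterministic, while ours is an expectation.
For fixed $p$, Markov's inequality shows that the corollary holds for deterministic budgets as well.

Let us recall what is known when the width is unrestricted.
For the minimum value of Brownian motion, Calvin \cite{Calvin} proved that $n$ look-ups leave a mean error of order at least $\exp(-Cn/\ln n)$.
Calvin, Hefter and Herzwurm \cite{CHH} attained every polynomial rate.
Grill, Valko and Munos \cite{GVM} attained error $\epsilon$ with probability $1-\epsilon$ using $O(\ln^2(1/\epsilon))$ expected look-ups.
Memory lower bounds are known for a different problem, that of Lipschitz bandits \cite{LyuHuang}.
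We know of no earlier lower bound for the Brownian problem which depends on the memory.
Ours does not apply if discarded values can be recovered, for instance by replaying a pseudo-random seed.

Our construction borrows two ideas.
Sweeping with steps that grow with the distance from the best value is the idea of Odlyzko's search of a simple random walk \cite{Odlyzko}.
Comparing the length of a gap with its squared height above the best value is the basis of \cite{CHH,GVM}.

The proofs rest on three standard facts. (See, for example, \cite{RY}.)
\begin{itemize}
\item {\bf Fact 1:} A Brownian bridge of length $\ell$ from $a$ to $b$ reaches a level $v\leq\min(a,b)$ with probability $\exp(-2(a-v)(b-v)/\ell)$.
So, for any $v$, it stays above $v$ with probability at most $2(a-v)_+(b-v)_+/\ell$.
\item {\bf Fact 2:} Given the history of an adaptive search up to a finite stopping time, the paths on the gaps, live or discarded, are independent Brownian bridges.
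\item {\bf Fact 3:} Let $y<0$. On $\{\mu<y\}$, let $\alpha$ and $\beta$ be the first and last visits of $B$ to $y$.
Then $(\alpha,1-\beta)$ has density $f_{|y|}(s)f_{|y|}(s')(1-s-s')^{-1/2}$, where $f_a(s)=a(2\pi s^3)^{-1/2}e^{-a^2/(2s)}$.
Given $\alpha$, $\beta$ and the path outside $[\alpha,\beta]$, the path inside is a Brownian bridge from $y$ to $y$.
Given $|B-y|$, the signs of the excursions of $B-y$ in $[\alpha,\beta]$ are independent fair coins.
\end{itemize}

\section{A search for the upper bound}\label{sec:search}

We write $M$ for the smallest value seen so far, including $B(0)$, and $\sigma^2$ for the length of the longest live gap. (Let $\sigma=0$ if there is none.)
Whenever the search stops or aborts, it outputs the location of $M$.
To \emph{trim} an endpoint of a live gap by $h$ means to look up the point of the gap at distance $h$ from it, and to discard the piece in between.
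This does not change the number of live gaps. Let
$$
\varepsilon=e^{-3\Lambda}\, ,\qquad \lambda=A_1\Lambda\, ,\qquad \eta=(A_2m)^{-4}\,e^{-\Lambda/(2m-1)}\, .
$$
The absolute constants $A_1,A_2\geq1$, and $\gamma\in(0,1)$ below, will be fixed in the proof.
Call the state \emph{clean} if each live gap has length at least $\varepsilon\sigma^2$ and has both endpoint values in $[M,M+2\varepsilon\sigma]$.
The initial state is clean.

\medskip
\noindent\underline{\bf Pseudo-code 2 : $\mathsf{Clean}$}\\
\underline{\sc Output:}\qquad A clean state, unless the search ends.\\
\underline{\sc Test:}\qquad If $\sigma\leq\delta^4$, {\bf stop} the search. Otherwise let $\sigma'=\sigma$.\\
\underline{\sc Pass:}\qquad Repeat the following for each live gap, for as long as its higher endpoint has a value $M+x$ with $x>\varepsilon\sigma'$. Here $\ell$ is its current length.\\
\indent If $x>L\sqrt\ell$, discard the gap.\\
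\indent Otherwise trim that endpoint by $\min(x^2/\lambda,\ell/16)$.\\
\indent If this reveals a value below $M$, {\bf abort} the search.\\
\underline{\sc Final step:}\qquad If $\sigma<\sigma'/2$, go back to the test. Otherwise discard every gap shorter than $\varepsilon\sigma^2$ and return.

\noindent\hrulefill
\medskip

\noindent\underline{\bf Pseudo-code 3 : $\mathsf{Squeeze}$}\\
\underline{\sc Input:}\qquad A clean state with $m$ live gaps, of initial lengths $\ell_1,\dots,\ell_m$.\\
\underline{\sc Initial step:}\qquad Let $z=\eta\,(\ell_1\cdots\ell_m)^{1/(2m)}$ and $y=M$.\\
\underline{\sc Loop:}\qquad Repeat the following until some gap $j$ has length at most $15\ell_j/16$.\\
\indent Find a highest endpoint of a live gap, say of gap $j$, with value $a$.\\
\indent If $a\leq y$, replace $y$ by $y-z$.\\
\indent Otherwise let $s=1+(a-y)/z$ and trim it by $\min(\gamma z^2s^{3/2},\ell_j/16)$.

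\noindent\hrulefill
\medskip

\noindent\underline{\bf Pseudo-code 4 : Main algorithm}\\
\underline{\sc Loop:}\qquad Perform rounds of the following two kinds until the search ends.\\
\underline{\sc Split round:}\qquad If fewer than $m$ gaps are live, look up the midpoint of a longest one, keep both halves, and call $\mathsf{Clean}$.\\
\underline{\sc Full round:}\qquad If $m$ gaps are live, let $\sigma_0=\sigma$. Call $\mathsf{Squeeze}$ and then $\mathsf{Clean}$. Repeat this pair until fewer than $m$ gaps are live or $\sigma^2<\sigma_0^2/2$.

\noindent\hrulefill
\medskip

This search has width $m$ and stores $O(m)$ real numbers.

Here is an informal explanation of the theorem.
$\mathsf{Squeeze}$ keeps all $2m$ endpoints close to one level.
A trimmed piece contains $u$ only if the path turns upward at every one of them, which has probability about $\eta^{2m}$.
There are about $L/\eta$ trims, so we need $L\eta^{2m-1}\approx p$.
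Also, an attempt to get below a level succeeds or uses up a live gap, according to a fair coin.
So the memory is full only about a fraction $2^{-m}$ of the time.

\section{Proofs}

The letters $c,C$ denote positive absolute constants which may change from line to line, and $\delta$ is small throughout.
Extend $B$ periodically. Let $\Omega$ be the event that
$$
|B(t)-B(s)|\,\leq\, L\max(|t-s|^{1/2},\delta^6)\quad\text{for all } s,t\in\R\, .
$$
Gaussian tail bounds, summed over the cells and the pairs of points of a grid of mesh $1/\lceil\delta^{-12}\rceil$, give
$\PP(\Omega^c)\leq C\delta^{-24}e^{-cL^2}\leq\delta$.

\subsection{The lower bound}

Fix a search of width $m$ with failure probability at most $p$, and suppose that $N=\EE[T+1]$ is finite.
Let $M_n$ be the smallest value known after $n$ look-ups. Put $r=\delta^{1/3}$ and $\rho=\delta^{1/24}$, so that $r/\rho\leq p/L$.
We first show that a successful search must nearly have seen the minimum value.

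\begin{lemma}\label{lem:value}
We have $\PP(M_T-\mu>r)\leq 4p/3$.
\end{lemma}
\begin{proof}
Let $\omega=L\sqrt\delta$. Suppose that $\Omega$ holds, the search succeeds, and $M_T-\mu>r$.
Then $B(U)\leq\mu+\omega$. So $U$ (mod $1$) cuts a gap into two pieces, of lengths $h_1,h_2$, whose outer endpoint values exceed $B(U)$ by amounts $x_1,x_2\geq r/2>\omega$.
Because of $\Omega$, we have $h_j\geq x_j^2/L^2$.

These inequalities on $x_j,h_j$ are determined by the history and $B(U)$.
Given such data, Facts 1 and 2 bound the probability that neither piece goes below $B(U)-\omega$ by
$$
\prod_{j=1}^2\frac{2\omega(x_j+\omega)}{h_j}\,\leq\,\Big(\frac{8\omega L^2}{r}\Big)^2=\,64L^6\delta^{1/3}\, .
$$
Therefore $\PP(M_T-\mu>r)\leq p+\delta+64L^6\delta^{1/3}\leq4p/3$.
\end{proof}

We may suppose that gaps are discarded one at a time, and that all remaining gaps are discarded when the search stops.
This lists the final gaps as $G_1,\dots,G_{T+1}$.
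At most $m$ gaps are live just after any discard.

At the moment when $G_i$ is discarded, let $R_i$ be the minimum of the values seen so far and of $B$ on $G_1\cup\dots\cup G_{i-1}$.
Let $O_i$ be the union of the gaps which remain live. Define the depths
$$
d_i=\big(R_i-\min\nolimits_{G_i}B\big)_+\, ,\qquad D_i=\big(R_i-\min\nolimits_{O_i}B\big)_+\, ,
$$
with $D_i=0$ if $O_i$ is empty. Define the sets of levels
$$
S_i=\big(R_i-\min(d_i,D_i),\,R_i\big)\, ,\qquad S=S_1\cup\dots\cup S_{T+1}\subset(\mu,0)\, .
$$
For $y\in S_i$, the search has thrown away one place where $B$ goes below $y$, while keeping another, before finding any value below $y$.
The main lemma says that no search can avoid doing this.

\begin{lemma}\label{lem:coin}
Fix $y<0$, and let $\mathcal H_y$ be the $\sigma$-algebra generated by the seed and by $|B-y|$. Almost surely on $\{\mu<y\}$,
$$
1\,\leq\,\PP(M_T>y\,|\,\mathcal H_y)+2^m\,\PP(y\in S\,|\,\mathcal H_y)\, .
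$$
\end{lemma}
\begin{proof}
Almost surely, no look-up returns $y$ and no gap ever has minimum exactly $y$. In particular $\{\mu<y\}\in\mathcal H_y$ up to a null set.
We work on this event, conditionally on $\mathcal H_y$.

Let $J_n$ be the number of excursions of $B-y$ in $[\alpha,\beta]$ which contain one of the first $n$ look-ups.
These excursions cut the zero set of $B-y$ into $J_n+1$ parts. So exactly $J_n+1$ gaps meet the level $y$. Let
$$
X_n\,=\,2^{J_n}\,\mathbf 1\{M_n>y\}\, .
$$
The history reveals only the signs of the excursions already visited.
By Fact 3, a look-up in a new excursion multiplies $X_n$ by $2$ or by $0$, with equal probabilities.
Any other look-up leaves it unchanged. So $X_n$ is a martingale with $X_0=1$.

Let $G_i$ be the first discarded gap which meets the level $y$, and let $\tau\leq T$ be the number of look-ups made when it is discarded.
Given $\mathcal H_y$, this is a stopping time.
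Just before that discard, all gaps meeting $y$ are live, so $J_\tau+1\leq m+1$.
The stopped martingale is thus bounded by $2^m$, and $\EE[X_\tau|\mathcal H_y]=1$.

If $X_\tau=1$, then $G_i$ contains $[\alpha,\beta]$, and so $M_T>y$.
If $X_\tau>1$, then $R_i>y$, and $B$ goes below $y$ both in $G_i$ and in $O_i$. So $y\in S_i$.
Hence $X_\tau\leq\mathbf 1\{M_T>y\}+2^m\mathbf 1\{y\in S\}$.
\end{proof}

We will integrate over $y$, with a weight which counts all scales equally and does not depend on the signs.
For $y\in(\mu,0)$ let
$$
H(y)=\max_{[\alpha,\beta]}|B-y|\, ,\qquad w(y)=\frac1{\max(H(y),\rho)}\, ,
$$
and let $w(y)=0$ otherwise. Then $w(y)$ is $\mathcal H_y$-measurable, and
\begin{equation}\label{eq:w}
w(y)\,\leq\,1/\max(y-\mu,\rho)\, .
\end{equation}

\begin{lemma}\label{lem:large}
We have $\EE\int_Sw(y)\,dy\geq2^{-m}L/200$.
\end{lemma}
\begin{proof}
Let $V(h)$ be the expected length of $\{y\in(\mu,0):H(y)\leq h\}$.
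Let $q_h(t)$ be the transition density from $0$ to $0$ of Brownian motion killed on leaving $(-h,h)$.
By Fact 3 and the identity $f_a*f_a=f_{2a}$,
$$
V(h)=\sqrt{2\pi}\int_0^\infty\!\!\int_0^1f_{2a}(1-t)\,q_h(t)\,dt\,da
=\frac12\int_0^1\frac{q_h(t)\,dt}{\sqrt{1-t}}\geq\frac h2\int_0^{1/h^2}\!\! q_1(t)\,dt\, .
$$
As $h\to0$, the last integral tends to the Green function of $(-1,1)$ at $(0,0)$, which is $1$. So
$$
\EE\int_\mu^0w\,=\,\int_\rho^\infty\frac{V(h)}{h^2}\,dh\,\geq\,\Big(\frac12-o(1)\Big)\ln\frac1\rho\, .
$$
By (\ref{eq:w}), the integral $\int_\mu^{M_T}w$ is at most $1$ if $M_T-\mu\leq r$, and it is always at most $1+|\mu|+\ln(1/\rho)$.
By Lemma \ref{lem:value}, its mean is at most $\frac13\ln(1/\rho)+C$.
Now multiply Lemma \ref{lem:coin} by $w(y)$, take expectations and integrate in $y$.
This gives $2^m\,\EE\int_Sw\geq(\frac16-o(1))\ln(1/\rho)$, and $\ln(1/\rho)=L/24$.
\end{proof}

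On the other hand, a large set $S$ must be paid for, either in look-ups or in failures.

\begin{lemma}\label{lem:small}
We have $\EE\int_Sw(y)\,dy\leq 2Np/L+16m\,N^{1-1/(2m)}(2p)^{1/(2m)}$.
\end{lemma}
\begin{proof}
Let $\mathcal G_i$ be generated by the history up to the $i$th discard and the paths on $G_1,\dots,G_i$. It determines $R_i$ and $d_i$.
By Facts 1 and 2, for $x>0$,
$$
F_i(x):=\PP(D_i\leq x\,|\,\mathcal G_i)=\prod_j\Big(1-e^{-2(a_j+x)(b_j+x)/\ell_j}\Big)\, .
$$
The product is over at most $m$ live gaps, with lengths $\ell_j$ and endpoint heights $a_j,b_j\geq0$ above $R_i$.
By concavity of $1-e^{-t}$,
\begin{equation}\label{eq:doubling}
F_i(\theta x)\,\geq\,\theta^{2m}F_i(x)\quad\text{for }0<\theta\leq1\, .
\end{equation}

If $d_i\leq2r$, then $\int_{S_i}w\leq2r/\rho\leq 2p/L$. These indices give the first term of the lemma.

Suppose that $d_i>2r$. Let $Q=\min(d_i,D_i)/\max(d_i,D_i)$ and $\pi_i=F_i(d_i/2)$, and write $q=\pi_i^{1/(2m)}$.
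Since $\mu\leq R_i-\max(d_i,D_i)$, the bound (\ref{eq:w}) gives $\int_{S_i}w\leq-\ln(1-Q)$.
For $0<s<1$, two uses of (\ref{eq:doubling}) give
\begin{align*}
\PP(Q>s\,|\,\mathcal G_i)\,&\leq\, F_i(d_i/s)-F_i(sd_i)\,\leq\,(1-s^{4m})F_i(d_i/s)\\
&\leq\,4m(1-s)\min\big(1,(2q/s)^{2m}\big)\, .
\end{align*}
Dividing by $1-s$ and integrating,
$$
\EE\Big[\int_{S_i}w\,\Big|\,\mathcal G_i\Big]\,\leq\,4m\int_0^\infty\min\big(1,(2q/s)^2\big)\,ds\,=\,16m\,\pi_i^{1/(2m)}\, .
$$

Now consider the events $\{i\leq T+1,\ d_i>2r,\ D_i\leq d_i/2\}$.
On the $i$th one, $u$ is interior to $G_i$, so they are disjoint.
All later look-ups lie in $O_i$, so on this event we also have $M_T\geq R_i-D_i\geq\mu+d_i/2>\mu+r$.
Lemma \ref{lem:value} therefore gives
$$
\EE\sum_{i\leq T+1}\mathbf 1\{d_i>2r\}\,\pi_i\,\leq\,2p\, .
$$
By H\"older's inequality, $\EE\sum_{i\leq T+1}\mathbf 1\{d_i>2r\}\pi_i^{1/(2m)}\leq N^{1-1/(2m)}(2p)^{1/(2m)}$.
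\end{proof}

By Lemma \ref{lem:large}, one of the two terms in Lemma \ref{lem:small} is at least $2^{-m}L/400$.
Writing $\theta_m=2^{-m}/(6400m)$, we get
$$
N\geq\frac{2^{-m}L^2}{800p}\qquad\text{or}\qquad N\geq \theta_mL\Big(\frac{\theta_mL}{2p}\Big)^{1/(2m-1)} .
$$
Here $\theta_m^{1/(2m-1)}\geq c$. Finally, $\PP(T=0)\leq 4p/3+\PP(|\mu|\leq r)\leq1/2$ by Lemma \ref{lem:value}, so $\EE[T]\geq N/3$.
This proves the lower bound of Theorem \ref{thm:main}.

\subsection{The upper bound: run-time}

We may assume that $m\leq\lceil\sqrt\Lambda\rceil$.
Indeed, $T_m$ is non-increasing in $m$, and at $m=\lceil\sqrt\Lambda\rceil$ the second term of the upper bound is at most $1$, because $1/2<\ln2$.
For small $\delta$ we then have $\delta\leq\varepsilon\leq1/m$ and $\eta\geq2\sqrt\varepsilon$.
Until $A_2$ is chosen, the constants $c,C$ do not depend on it.
Each estimate for a trim, a call or a round is conditional on the history at its start.

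Every trim acts on the higher endpoint of a gap. Say the endpoint values are $a\geq b$, the length is $\ell$, and the step is $h\leq\ell/15$.
At distance $t$ from that endpoint the path equals $a-(a-b)t/\ell+B^\circ(t)$, where $B^\circ$ is a centered bridge of length $\ell$.
Let $W=\max_{t\leq h}|B^\circ(t)|$. Representing $B^\circ$ as a Brownian motion minus its chord, we see that
\begin{equation}\label{eq:W}
\PP(W>t\sqrt h)\,\leq\, Ce^{-ct^2}\, .
\end{equation}
The change in the endpoint value is Gaussian, with mean at most $0$ and variance in $[h/2,h]$.
Fix $\gamma$ so that every Gaussian $\xi$ with mean at most $0$ and variance $v\leq\gamma$ satisfies
\begin{equation}\label{eq:drift}
\EE\ln\max(1+\xi,1/2)\leq-v/4\, ,\qquad \EE(1+\xi)_+^{1/2}\leq1-v/16\, .
\end{equation}
This is possible because both functions are non-decreasing, and for mean $0$ the expectations are $-v/2+o(v)$ and $1-v/8+o(v)$.

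\begin{lemma}\label{lem:pass}
One pass of $\mathsf{Clean}$ takes at most $Cm\Lambda^2$ look-ups in expectation.
\end{lemma}
\begin{proof}
Consider one gap. Whenever it is trimmed, its length lies between $(\varepsilon\sigma'/L)^2$ and $\sigma'^2$.
So at most $C\Lambda$ of its trims have $h=\ell/16$.

Give an endpoint of value $M+x$ the potential $\ln\max(1,2x/(\varepsilon\sigma'))$.
At the first trim both heights are at most $L\sigma'$, so the two potentials sum to at most $C\Lambda$.
A trim multiplies a height $x>\varepsilon\sigma'$ by some $1+\xi$ with variance at most $1/\lambda$, and adds at most $\ln\max(1+\xi,1/2)$ to the potential.
By (\ref{eq:drift}), the sum is a non-negative supermartingale which loses at least $1/(8\lambda)$ in mean when $h=x^2/\lambda$.
So the expected number of those trims is at most $C\lambda\Lambda$.
\end{proof}

\begin{lemma}\label{lem:squeeze}
One call of $\mathsf{Squeeze}$ takes at most
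$Cm\big(1+\eta^{-1}(\ell_{\min}/\sigma^2)^{1/(2m)}\big)$
look-ups in expectation, where $\ell_{\min}=\min_j\ell_j$ and $\sigma^2=\max_j\ell_j$.
\end{lemma}
\begin{proof}
Call a period during which $y$ is constant a \emph{stage}.
At the start of each stage, all endpoint values are at most $y+z$.
For the first stage this holds because $z\geq\eta\sqrt\varepsilon\,\sigma\geq2\varepsilon\sigma$.

Give an endpoint of value $a$ the potential $(1+(a-y)/z)_+^{1/2}$. The total at the start of a stage is at most $3m$.
A trim by $\gamma z^2s^{3/2}$ multiplies $s$ by some $1+\xi$ with variance between $\gamma/(2\sqrt s)$ and $\gamma$.
By (\ref{eq:drift}), it lowers the mean potential by at least $\gamma/32$.
A trim by $\ell_j/16$ does not raise the mean potential, and it ends the call.
So a stage takes at most $Cm$ look-ups in conditional expectation.

A stage can be completed only if the initially shortest gap reaches its level $y$.
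By Fact 1, the mean depth of that gap below the initial value of $M$ is at most $\sqrt{\ell_{\min}}$.
So the expected number of stages is at most $2+\sqrt{\ell_{\min}}/z\leq2+\eta^{-1}(\ell_{\min}/\sigma^2)^{1/(2m)}$.
\end{proof}

Now consider a full round. Each call of $\mathsf{Squeeze}$ starts from a clean state with $\sigma^2\geq\sigma_0^2/2$.
Charge the call to the gap whose shrinking ended it. If that gap had been charged $i$ times before in this round, then at the start of the call
$$
\varepsilon\sigma_0^2/2\,\leq\,\ell_{\min}\,\leq\,(15/16)^i\sigma_0^2\, .
$$
So there are at most $Cm\Lambda$ calls, and the sum of $(\ell_{\min}/\sigma^2)^{1/(2m)}$ over them is at most $Cm^2$.
Counting only the first pass in each call of $\mathsf{Clean}$, the expected cost of a full round is at most
\begin{equation}\label{eq:full}
Cm^2\Lambda^3+Cm^3/\eta\,\leq\, Cm^5/\eta\, ,
\end{equation}
since $1/\eta\geq e^{\Lambda/(2m)}\geq c(\Lambda/m)^3$. It remains to see that full rounds are rare.

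\begin{lemma}\label{lem:rounds}
There are at most $CmL$ rounds. The expected number of full rounds is at most $L\,2^{-m+C\sqrt m}$.
\end{lemma}
\begin{proof}
The quantity $\sigma$ never increases, and every round starts with $\sigma>\delta^4/2$.
Any $m$ split rounds at least halve $\sigma^2$.
A full round halves $\sigma^2$, or is followed by a split round, or is the last round.
This proves the first claim, and the second one for $m=1$.

Let $m\geq2$. Let $k$ and $k'$ be the numbers of live gaps before and after a round, with $k'=0$ if the search ends.
Let $M_0,\sigma_0$ be the values of $M,\sigma$ at its start.

In a split round, the new value is at most $M_0+2\varepsilon\sigma_0-\sigma_0Z/2$, where $Z$ is standard normal and independent of the other $k-1$ live gaps.
If $Z\geq16\varepsilon$, the endpoint values of the next clean state are at most $M_0-\sigma_0Z/4$.
In that case let $Y$ be the number of those $k-1$ gaps which stay above this level. Otherwise let $Y=0$. Then $k'\leq k+1-Y$.
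Given $Z\geq16\varepsilon$, the gaps are counted in $Y$ independently, each with probability at least $1-e^{-Z^2/8}$, by Fact 1. So
$$
\EE(2/3)^Y\leq\PP(Z<16\varepsilon)+\EE\exp\Big(-\frac{k-1}3\big(1-e^{-Z^2/8}\big)\Big)\leq\frac12+\frac{C_0}{\sqrt k}
$$
for an absolute constant $C_0$. Define $\Phi(0)=0$, $\Phi(1)=1$, and
$$
\Phi(k+1)\,=\,\Phi(k)\max\big(3/2,\,2-4C_0/\sqrt k\big)\quad\text{for }k\geq1\, .
$$
Then $\Phi(m)\geq2^{m-C\sqrt m}$ and $\Phi(k')\leq(2/3)^Y\Phi(k+1)$.
For $k\geq64C_0^2$ this gives $\EE\Phi(k')\leq\Phi(k)$. For smaller $k$ we have $\Phi(k')\leq C$.
So a split round raises the mean of $\Phi$ by at most $C$.

In a full round, consider the event that a longest gap lies below $M_0-2\sigma_0$ on its whole middle half, and that a specified second gap stays above $M_0-\sigma_0$.
By scaling and Facts 1 and 2, this has probability at least $c$.
Suppose that it occurs and $k'=m$.
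Then part of the second gap is live in the final clean state, which forces $M>M_0-2\sigma_0$.
So no look-up has landed in the middle half of the first gap.
No trim has jumped over it either, as trims are no longer than $\sigma_0^2/16$.
Thus $\sigma^2\geq\sigma_0^2/2$, contradicting the rule for ending the round.
Hence $k'<m$ on this event, and a full round lowers the mean of $\Phi$ by at least $c\,\Phi(m)$.

Since $\Phi\geq0$, summing over the rounds bounds the expected number of full rounds by $CmL/\Phi(m)$.
\end{proof}

Each repeated pass of $\mathsf{Clean}$ follows a halving of $\sigma$, so there are at most $CL$ of these in the whole search.
Combining Lemmas \ref{lem:pass} and \ref{lem:rounds} with (\ref{eq:full}), and using $m^2\leq C\Lambda$, we get
\begin{equation}\label{eq:time}
\EE[T]\,\leq\, CL\Lambda^3+L\,2^{-m+C\sqrt m}/\eta\, .
\end{equation}
The trims made by $\mathsf{Squeeze}$ are counted in the second term. So their expected number is at most $CL/\eta$.

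\subsection{The upper bound: probability of failure}

\begin{lemma}\label{lem:risk}
A trim made by $\mathsf{Squeeze}$ discards $u$ with conditional probability at most $(Cm)^{4m}\eta^{2m}$.
\end{lemma}
\begin{proof}
During a stage at most one endpoint value exceeds $y+z$, because such an endpoint is the next to be trimmed.
So, in the notation of (\ref{eq:W}), we have $b\leq y+z$. That is, $a-b\geq(s-2)z$.

Let $v$ be the minimum on the trimmed piece. Then $a-v\leq(a-b)/15+W$.
If the piece contains $u$, then $v\leq b$. This gives $a-b\leq2W$ and $a-v\leq2W$.
Since $a$ was the highest endpoint value, all endpoint values after the trim are at most $a+W\leq v+3W$.
Given the path on the piece, the $m$ live gaps are independent bridges of lengths at least $7\ell_j/8$, and they all have to stay above $v$.
By Fact 1 and the definition of $z$, the probability in question is at most
$$
(21\eta^2)^m\ \EE\big[(W/z)^{2m}\,\mathbf 1\{2W\geq(s-2)z\}\big]\, .
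$$
We have $\sqrt h\leq zs^{3/4}$. So (\ref{eq:W}) gives $\PP(2W\geq(s-2)z)\leq Ce^{-c\sqrt s}$ and $\EE(W/z)^{4m}\leq(Cm)^{2m}s^{3m}$.
By Cauchy--Schwarz, the expectation above is at most $(Cm)^ms^{3m/2}e^{-c\sqrt s}\leq(Cm)^{4m}$.
\end{proof}

Summing over its trims, $\mathsf{Squeeze}$ discards $u$ with total probability at most
$$
L(C_1m)^{4m}\eta^{2m-1}\,\leq\,(C_1/A_2)^{4m}\,p
$$
for an absolute constant $C_1\geq1$. We take $A_2=2C_1$, so this is at most $p/16$.

$\mathsf{Clean}$ discards in three ways.
First, a trimmed piece contains $u$, or causes an abort, only if it reaches the level $M$. This requires $W\geq x/2\geq\sqrt{\lambda h}/2$.
By (\ref{eq:W}), the probability is at most $\varepsilon$ when $A_1$ is large. This choice of $A_1$ depends only on the constants in (\ref{eq:W}).

Second, a gap with $x>L\sqrt\ell$ also has $x>\varepsilon\sigma'\geq\delta^5>L\delta^6$. On $\Omega$ it lies strictly above $M$.

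Third, let $d$ be the depth below $M$ of a gap shorter than $\varepsilon\sigma^2$. Then $\EE[d^2]\leq\varepsilon\sigma^2/2$ by Fact 1.
The gap contains $u$ only if the longest gap stays above $M-d$. This has probability at most $2\EE(2\varepsilon\sigma+d)^2/\sigma^2\leq3\varepsilon$.

By (\ref{eq:time}), $\EE[T+1]\leq CLe^\Lambda$. So the probability that $\mathsf{Clean}$ ever discards $u$ or aborts is at most
$\delta+4\varepsilon\,\EE[T+1]\leq\delta+Cpe^{-\Lambda}=o(p)$.

If none of this happens, the search stops with $u$ in a live gap of length at most $\delta^8$.
On $\Omega$ it follows that $B(U)-\mu\leq L\delta^4\leq\delta^3$.
Cut $\R/\Z$ into $n=\lceil2/\delta\rceil$ equal cells, starting at $0$.
A failure now requires two disjoint closed cells whose minima differ by at most $\delta^3$.

Fix two such cells. Let $\varphi(0)=0$, and let $\varphi$ have slope $1$ on a cell in one of the arcs between them, slope $-1$ on a cell in the other arc, and slope $0$ elsewhere.
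Then $B=\sqrt{n/2}\,Z\varphi+B'$, with $Z$ standard normal and independent of $B'$.
The difference of the two minima is $\pm Z/\sqrt{2n}$ plus a function of $B'$, so its density is at most $\sqrt n$.
Summing over pairs of cells gives probability at most $2n^{5/2}\delta^3=o(p)$.

The search therefore fails with probability at most $p/16+o(p)\leq p$. Together with (\ref{eq:time}), this proves Theorem \ref{thm:main}.

\medskip
Part (a) of Corollary \ref{cor:main} follows because $\Lambda^3=O(e^{\Lambda/(2m-1)})$ for fixed $m$.
For part (b), let $m_0=\sqrt{\log_4(L/p)}$, so that $(L/p)^{1/(2m_0)}=2^{m_0}$.
If $m\leq m_0-\Lambda^{1/4}$, then $T_m/L\geq c\,2^{m_0-m}/m_0>\Lambda^\kappa$ for small $\delta$.
If $m=\lceil m_0+K\Lambda^{1/4}\rceil$ with $K$ a large constant, then $T_m/L\leq C\Lambda^3+2^{m_0-m+C\sqrt m}\leq\Lambda^\kappa$.

\section{Summary and outlook}

For $\delta^{1/4}\leq p\leq1/4$, we have found the order of the best expected run-time of an online search at each fixed width.
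We have also found, to leading order, the width at which the run-time per digit becomes a power of $\ln(L/p)$.
The exponent $1/(2m-1)$ comes from the $2m$ endpoints in (\ref{eq:doubling}). The factor $2^{-m}$ comes from the coin tosses in Lemma \ref{lem:coin}.

We have not tried to optimize the term $\Lambda^3$, and we do not know whether $2^{C\sqrt m}$ can be replaced by a power of $m$.

There is one more difference between our search and the bisection method of \cite{WuStarr}.
In that method the live gaps always form a single window. Ours move apart, so that all $2m$ endpoints can be lowered together.
A window has only two endpoints which can be trimmed.
We conjecture that, for each fixed $m$, a search of width $m$ whose live gaps always form one arc needs order $L^2/p$ look-ups, the same as at width one.

\end{document}
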